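\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\OP}{\mathrm{O}_{\PP}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\cvdist}{\xrightarrow{\text{dist.}}}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

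\begin{document}

\title{Beyond the delta method by a change of sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lejay and Mazzonetto which expands, to any order, the root of a random estimating equation. The last coefficient of the formal expansion is left free. One application of Taylor's formula shows that the estimating function changes sign when this coefficient is moved slightly up and down, and this traps the root. Consistency, rate of convergence and expansion are obtained at once, without an inverse function theorem and without a lower bound on the derivative away from the true parameter.
\end{abstract}

\begin{quote}\small
\textbf{MSC(2020) Classification:} Primary 62F12; Secondary 41A60, 26B10.

\textbf{Keywords:} estimating equation; stochastic expansion; delta method; maximum likelihood estimation; bracketing.
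\end{quote}

\section{Introduction}

Many estimators, starting with the maximum likelihood estimator (MLE), are known only as the solution $\theta(s)$ of a random equation $F(s,\theta)=0$, where $s$ measures the amount of data. To describe them beyond the first order, one inserts a polynomial in the rate of convergence $\varphi(s)$ into the equation and cancels the terms one after the other. For independent samples, expansions of this type were established by Chibisov~\cite{Chi}, Gusev~\cite{Gus} and Bhattacharya and Ghosh~\cite{BG}, among others; explicit computations may be found in~\cite{Ven}.

Lejay and Mazzonetto~\cite{LM} require neither independence nor Gaussian limits. Their main result \cite[Theorem~3]{LM} is that, when the rescaled derivatives of $F$ at the true parameter $\theta_0$ converge in distribution,
\begin{equation}\label{eq:intro}
\theta(s)=\theta_0+\sum_{k=1}^p\alpha_k(s)\varphi(s)^k+\OP\bigl(\varphi(s)^{p+1}\bigr),
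\end{equation}
with explicit coefficients that converge in distribution as well. We give a new proof of this result, which is Theorem~\ref{th:main} in Section~\ref{sec:random}.

The usual way to justify such an expansion has three steps. One shows that the root is close to $\theta_0$ (\emph{localization}), that the formal expansion nearly solves the equation (\emph{residual}), and that the derivative stays large enough near $\theta_0$ for a small residual to force a small error (\emph{inversion}). In~\cite{BG}, localization rests on Brouwer's theorem and the truncated equation is solved by the implicit function theorem. In~\cite{LM}, the residual is estimated by a Taylor formula whose remainder is a sum of iterated integrals, and the inverse function theorem is then applied. Localization is needed there too, although it is left implicit: the deterministic result \cite[Theorem~1]{LM} asks for a lower bound on $|\dD F|$ between $\theta_0$ and the root, and the probabilistic hypotheses provide one only at $\theta_0$. At the first order, the textbook proofs also start from a consistent root \cite[Theorems~5.21 and~5.41]{vdV}; see~\cite{GM} for a recent account of the steps involved.

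Our proof keeps only the residual step. The equations that define $\alpha_1,\dots,\alpha_p$ are triangular, so that replacing $\alpha_p$ by $\alpha_p+t$ changes only the last of them. With $P:=\sum_{k\le p}\alpha_k\varphi^k$, the ordinary Taylor formula therefore gives
\begin{equation*}
\left|\frac{F(s,\theta_0+P+t\varphi^p)}{\dD F(s,\theta_0)}-t\varphi^p\right|\le W\varphi^{p+1}
\quad\text{for all }|t|\le1,
\end{equation*}
where $W$ is bounded in probability. The choices $t=\pm W\varphi$ produce opposite signs. The hypotheses of~\cite{LM} make $F(s,\cdot)$ monotone, and \eqref{eq:intro} follows.

Locating an estimator by a change of sign is an old idea. Cram\'er used it for consistency \cite[\S33.3]{Cra}, Huber for the asymptotic normality of monotone M-estimators~\cite{Hub}, and Ruckdeschel, following Huber, for higher order expansions of their risk~\cite{Ruc}. The closest statistical argument we know is that of Pinelis~\cite{Pin}, who brackets the MLE between the roots of two quadratic equations. It concerns the first order and treats localization separately. For singularly perturbed differential equations, upper and lower solutions are commonly built by modifying the last terms of a formal expansion~\cite{Nef}. Our contribution is to observe that this device proves the whole theorem of~\cite{LM}, for every order and for both of its scalings, from a single polynomial identity. We have not examined the proofs in~\cite{Chi,Gus}, which concern independent samples.

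Section~\ref{sec:det} contains this identity and the deterministic bracket. Section~\ref{sec:random} completes the proof. The remaining sections are complements, on which the proof does not depend. Section~\ref{sec:other} covers the deterministic theorems of~\cite{LM} and the case $p=\infty$, and Section~\ref{sec:examples} shows that the conventions under which we read the statements of~\cite{LM} cannot be dropped.

\section{The bracketing theorem}\label{sec:det}

There is no randomness in this section.

\begin{hypothesis}\label{hyp:beta}
The order $p\ge1$ is an integer, and $\bbeta=(\beta_m)_{m\ge0}$ is a sequence of integers with $\beta_0=1$, $\beta_1=2$ and $\beta_m\le2$ for $m\ge2$.
\end{hypothesis}

This includes the two cases of \cite[Theorem~3]{LM}, called there \emph{up-flat}, $\bbeta=(1,2,2,2,\dots)$, and \emph{zig-zag}, $\bbeta=(1,2,1,2,\dots)$.

\begin{notation}\label{not:alpha}
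Given $\bdelta=(\delta_0,\dots,\delta_p)\in\RR^{p+1}$ with $\delta_1=-1$, define $\balpha=(\alpha_1,\dots,\alpha_p)$ by
\begin{equation}\label{eq:rec}
\alpha_1=\delta_0,\qquad
\alpha_k=\sum_{m=2}^k\delta_m\sum_{k_1+\dots+k_m=k-2+\beta_m}\alpha_{k_1}\cdots\alpha_{k_m}
\quad(2\le k\le p).
\end{equation}
Here and below the $k_i$ are positive integers. They are all smaller than $k$, so \eqref{eq:rec} is a recursion and each $\alpha_k$ is a polynomial in $\bdelta$. We set
\begin{equation*}
P_\ell(z;\balpha):=\sum_{k=1}^\ell\alpha_kz^k
\quad\text{and}\quad
Q(z,x):=\delta_0z+\sum_{m=2}^p\delta_mz^{2-\beta_m}x^m .
\end{equation*}
\end{notation}

These are the coefficients of~\cite{LM}; see Remark~\ref{rem:same} below.

\begin{lemma}\label{lem:id}
There is a polynomial $R$, depending only on $p$ and $\bbeta$, such that
\begin{equation}\label{eq:id}
Q\bigl(z,P_p(z;\balpha)+tz^p\bigr)=P_p(z;\balpha)+z^{p+1}R(\bdelta,t,z).
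\end{equation}
\end{lemma}

\begin{proof}
The polynomial $Q(z,P_p(z;\balpha))$ has no constant term, and its coefficients of $z,\dots,z^p$ are the right-hand sides in~\eqref{eq:rec}. None of these involves $\alpha_p$, so they are unchanged when $\alpha_p$ is replaced by $\alpha_p+t$.
\end{proof}

\begin{theorem}[Bracketing of roots]\label{th:bracket}
Let $0<\varphi\le1$ and $M\ge0$. Let $f$ be strictly increasing on an interval containing $[-r,r]$, with a root $\xi$ in that interval, and suppose that
\begin{equation}\label{eq:taylor}
|f(x)-x+Q(\varphi,x)|\le M|x|^{p+1}\quad\text{for }|x|\le r.
\end{equation}
Set
\begin{equation*}
A:=1+\sum_{k=1}^p|\alpha_k|
\quad\text{and}\quad
W:=MA^{p+1}+\max_{|t|,|z|\le1}|R(\bdelta,t,z)|.
\end{equation*}
If $A\varphi\le r$ and $W\varphi\le1$, then $|\xi-P_p(\varphi;\balpha)|\le W\varphi^{p+1}$.
\end{theorem}

\begin{proof}
Write $P=P_p(\varphi;\balpha)$. For $|t|\le1$, the point $x=P+t\varphi^p$ satisfies $|x|\le A\varphi\le r$, and $x-Q(\varphi,x)=t\varphi^p-\varphi^{p+1}R(\bdelta,t,\varphi)$ by~\eqref{eq:id}. Hence \eqref{eq:taylor} gives
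\begin{equation*}
|f(P+t\varphi^p)-t\varphi^p|\le W\varphi^{p+1}.
\end{equation*}
Taking $t=\pm W\varphi$, we obtain
\begin{equation}\label{eq:sign}
f(P-W\varphi^{p+1})\le0\le f(P+W\varphi^{p+1}).
\end{equation}
As $f$ is strictly increasing, $\xi$ lies between these two points.
\end{proof}

\section{The stochastic asymptotic implicit function theorem}\label{sec:random}

Let $\bS$ be a directed set, along which all limits in $s$ are taken. Let $\varphi:\bS\to(0,1]$ converge to $0$.

\begin{definition}[Boundedness in probability]
We write $X_s=\OP(1)$ when $\lim_{K\to\infty}\limsup_s\PP[|X_s|\ge K]=0$, and $X_s=\OP(\varphi(s)^k)$ when $\varphi(s)^{-k}X_s=\OP(1)$.
\end{definition}

A continuous function on $\RR^d$ is bounded on bounded sets, so it preserves the property $\OP(1)$. We also use three standard facts on a net of random vectors $X_s\cvdist X$ \cite[Sections~1.3--1.4]{vdVW}. First, $\PP[X\in G]\le\liminf_s\PP[X_s\in G]$ for open $G$ (portmanteau theorem); in particular $X_s=\OP(1)$. Second, $g(X_s)\cvdist g(X)$ if $g$ is almost surely continuous at $X$ (continuous mapping theorem). Third, $X_s+Y_s\cvdist X$ if $Y_s\to0$ in probability (Slutsky's lemma).

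\begin{notation}
For random functions $\theta\mapsto F(s,\theta)$ and $0\le m\le p$, let
\begin{equation*}
\{F\}_m(s):=\varphi(s)^{\beta_m}\dD^mF(s,\theta_0)
\quad\text{and}\quad
\delta_m(s):=-\frac{\{F\}_m(s)}{m!\,\{F\}_1(s)},
\end{equation*}
where $\dD$ is the derivative in $\theta$. Let $\balpha(s)$ be obtained from $\bdelta(s)$ by~\eqref{eq:rec}.
\end{notation}

\begin{hypothesis}\label{hyp:random}
There is an open interval $U\ni\theta_0$ such that:
\begin{enumerate}
\item For each $s$, almost surely, $F(s,\cdot)$ is of class $C^{p+1}$ on $U$, its derivative does not vanish on $U$, and it has a root $\theta(s)\in U$.
\item Both $1/\{F\}_1(s)$ and $N_s:=\sup_{1\le k\le p+1}\sup_{\theta\in U}\varphi(s)^2|\dD^kF(s,\theta)|$ are $\OP(1)$.
\item $(\{F\}_0(s),\dots,\{F\}_p(s))\cvdist(\mu_0,\dots,\mu_p)$ for some random vector $(\mu_0,\dots,\mu_p)$.
\end{enumerate}
\end{hypothesis}

These are the assumptions of \cite[Theorem~3]{LM}. There, $\dD F(s,\theta_0)\ne0$ is part of the definition of $\bdelta(s)$, and $U$ is called an open neighborhood. It has to be understood as an interval (Example~\ref{ex:interval}).

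\begin{theorem}[Lejay and Mazzonetto]\label{th:main}
Assume Hypotheses~\ref{hyp:beta} and~\ref{hyp:random}. Then $\mu_1\ne0$ almost surely, $\bdelta(s)\cvdist\bdelta:=(-\mu_m/(m!\,\mu_1))_{0\le m\le p}$, and $\balpha(s)\cvdist\balpha$, where $\balpha$ is obtained from $\bdelta$ by~\eqref{eq:rec}. Moreover, with
\begin{equation*}
\theta_\ell(s):=\theta_0+P_\ell(\varphi(s);\balpha(s))
\quad\text{and}\quad
\theta_p(s,\infty):=\theta_0+P_p(\varphi(s);\balpha),
\end{equation*}
the following hold.
\begin{enumerate}
\item $P_p(\varphi(s);\balpha(s))\to0$ in probability.
\item $\theta(s)-\theta_p(s)=\OP(\varphi(s)^{p+1})$.
\item For $0\le k\le p-1$,
\begin{equation*}
\frac{\theta_p(s)-\theta_k(s)}{\varphi(s)^{k+1}}\cvdist\alpha_{k+1}
\quad\text{and}\quad
\frac{\theta(s)-\theta_k(s)}{\varphi(s)^{k+1}}\cvdist\alpha_{k+1}.
\end{equation*}
In particular, $(\theta(s)-\theta_0)/\varphi(s)\cvdist\alpha_1$.
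\item For any realization of $(\mu_0,\dots,\mu_p)$ on the same probability space as $F$,
\begin{equation*}
\theta(s)-\theta_p(s,\infty)=\varphi(s)\bigl(\alpha_1(s)-\alpha_1\bigr)+\OP(\varphi(s)^2),
\end{equation*}
and this tends to $0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By the portmanteau theorem, $\PP[\mu_1=0]\le\liminf_s\PP[|\{F\}_1(s)|<1/K]$, which tends to $0$ as $K\to\infty$. The convergence of $\bdelta(s)$ and $\balpha(s)$ follows by continuous mapping. In particular both are $\OP(1)$, whence~(i).

Fix $r>0$ with $[\theta_0-r,\theta_0+r]\subset U$, and consider on the interval $U-\theta_0$ the function
\begin{equation*}
f(x):=\frac{F(s,\theta_0+x)}{\dD F(s,\theta_0)}.
\end{equation*}
Its derivative equals $1$ at $0$ and never vanishes, so $f$ is strictly increasing. Its $m$-th Taylor coefficient at $0$ is $-\delta_m(s)\varphi(s)^{2-\beta_m}$. Thus Taylor's formula gives \eqref{eq:taylor} with $\bdelta(s)$ in place of $\bdelta$ and with $M=M_s:=N_s/|\{F\}_1(s)|=\OP(1)$. The corresponding constants $A_s$ and $W_s$ are continuous functions of $(\bdelta(s),M_s)$, hence are $\OP(1)$. So $A_s\varphi(s)\le r$ and $W_s\varphi(s)\le1$ with probability tending to $1$, and on this event Theorem~\ref{th:bracket} yields
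\begin{equation*}
|\theta(s)-\theta_p(s)|\le W_s\,\varphi(s)^{p+1}.
\end{equation*}
This proves~(ii).

By (ii), both ratios in (iii) equal $\alpha_{k+1}(s)+\OP(\varphi(s))$, and Slutsky's lemma applies. By (ii) again, $\theta(s)-\theta_p(s,\infty)=\sum_{k=1}^p(\alpha_k(s)-\alpha_k)\varphi(s)^k+\OP(\varphi(s)^{p+1})$, which gives~(iv).
\end{proof}

The proof calls for three comments.
\begin{enumerate}[label=(F\arabic*),wide]
\item Item (iv) is worded in~\cite{LM} as a convergence to $0$ with rate $\varphi(s)(\alpha_1(s)-\alpha_1)$. The formula above is the precise form of that statement, and its remainder cannot be removed (Example~\ref{ex:rate}).
\item Less was used than was assumed. In $N_s$, only the derivative of order $p+1$ matters. Item~(ii) needs $\bdelta(s)=\OP(1)$ but no convergence in distribution. The existence of a root, with probability tending to $1$, follows from~\eqref{eq:sign}.
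\item The bound is not only asymptotic. For every $s$ and every $0<K\le1/\varphi(s)$,
\begin{equation*}
\PP\bigl[|\theta(s)-\theta_p(s)|>K\varphi(s)^{p+1}\bigr]\le\PP[W_s>K]+\PP[A_s>r/\varphi(s)].
\end{equation*}
\end{enumerate}

\section{Arbitrary coefficients and infinite expansions}\label{sec:other}

We have bypassed the deterministic results \cite[Theorems~1 and~2]{LM}. They have their own interest, since they allow any coefficients that satisfy one scalar equation. They assume the lower bound needed for inversion, so the classical mean value argument proves them in a few lines, with the stated constant.

\begin{notation}\label{not:general}
We fix $s$, drop it from the notation and take $\theta_0=0$. For arbitrary integers $\beta_0,\dots,\beta_{p+1}$, let
\begin{equation*}
\beta_\star:=\max_{2\le m\le p+1}\beta_m
\quad\text{and}\quad
\gamma_m:=p+1+\min\{\beta_m-\beta_\star,0\}.
\end{equation*}
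For $F$ of class $C^{p+1}$ on an interval $U\ni0$, and with $\max\emptyset=0$, let
\begin{equation*}
B_1:=\max_{\substack{1\le m\le p\\ \beta_m<\beta_\star}}|\varphi|^{\beta_1-\beta_\star}|\{F\}_m|
\quad\text{and}\quad
B_2:=\max_{2\le m\le p+1}\sup_U|\varphi|^{\beta_1}|\dD^mF|.
\end{equation*}
\end{notation}

\begin{theorem}[Lejay and Mazzonetto]\label{th:det}
Let $\beta_1\ge\beta_\star$, $0<|\varphi|\le1$ and $B_2<\infty$. Suppose that $F$ has a root $\theta\in U$ and that $|\varphi|^{\beta_1}|\dD F|\ge c>0$ on $U$. Let $\alpha_1,\dots,\alpha_p$ be any real numbers such that $P:=\sum_k\alpha_k\varphi^k\in U$ and
\begin{equation}\label{eq:scalar}
F(0)+\sum_{m=1}^p\frac{\dD^mF(0)}{m!}\sum_{k_1+\dots+k_m<\gamma_m}\alpha_{k_1}\cdots\alpha_{k_m}\varphi^{k_1+\dots+k_m}=0.
\end{equation}
Then, with $a:=\sum_k|\alpha_k|$,
\begin{equation}\label{eq:det}
|\theta-P|\le\frac{B_1+B_2}{c}\max\{a,a^{p+1}\}\,|\varphi|^{p+1}.
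\end{equation}

Suppose instead that $F$ is analytic on $U$, with a root $\theta\in U$ and a derivative that does not vanish. If \eqref{eq:scalar} holds with $p=\gamma_m=\infty$, and $\sum_k\alpha_k\varphi^k$ converges absolutely to $P\in U$, then $\theta=P$.
\end{theorem}

The proof is given in Appendix~\ref{app:det}.

\begin{remark}\label{rem:conv}
The statements in~\cite{LM} ask for $\sum_k|\alpha_k||\varphi|^k\in U$, which implies $P\in U$ when $U$ is symmetric, and they do not mention $|\varphi|\le1$. The proof there uses both $P\in U$ and $|\varphi|\le1$. Examples~\ref{ex:sym} and~\ref{ex:large} show that \eqref{eq:det} may fail without them.
\end{remark}

\begin{remark}\label{rem:same}
In~\cite{LM}, the coefficients of Theorem~\ref{th:main} are called the \emph{$(\bbeta,p)$-related sequence} to $\bdelta$. They are defined by the following identity in the indeterminate~$z$:
\begin{equation*}
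\delta_0z^{-\beta_0}+\sum_{m=1}^p\delta_m\sum_{k_1+\dots+k_m<\gamma_m}\alpha_{k_1}\cdots\alpha_{k_m}z^{k_1+\dots+k_m-\beta_m}=0.
\end{equation*}
In the up-flat and zig-zag cases, $\gamma_m=p-1+\beta_m$ for $1\le m\le p$. After multiplication by $z^2$, and with $\delta_1=-1$, the identity says that $Q(z,P_p(z;\balpha))-P_p(z;\balpha)$ has no term of degree at most $p$. This is exactly~\eqref{eq:rec}.
\end{remark}

The hypotheses of~\cite{LM} also allow $p=\infty$. Item~(ii) of Theorem~\ref{th:main} then has no literal meaning, and an equality takes its place.

\begin{proposition}\label{prop:infinite}
Assume Hypotheses~\ref{hyp:beta} and~\ref{hyp:random} with $p=\infty$. With probability tending to $1$, the series $P_\infty(\varphi(s);\balpha(s))$ converges absolutely and equals $\theta(s)-\theta_0$. Items \textup{(i)} and \textup{(iii)} of Theorem~\ref{th:main} remain true. So does \textup{(iv)} whenever $\theta_\infty(s,\infty)$ makes sense, that is, when $P_\infty(\cdot;\balpha)$ has almost surely a positive radius of convergence.
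\end{proposition}

The proof is given in Appendix~\ref{app:infinite}.

\section{Illustrating the hypotheses with some examples}\label{sec:examples}

In all the examples, $\theta_0=0$ and $\bbeta$ is up-flat. The first two concern Theorem~\ref{th:main}.

\begin{example}[A disconnected neighborhood]\label{ex:interval}
Let $U=(-1,1)\cup(2,4)$. Let $\varphi(s)^2F(s,\theta)$ equal $\theta$ on the first interval and $\theta-3$ on the second. Conditions (i)--(iii) of Hypothesis~\ref{hyp:random} hold with $\theta(s)=3$, which does not converge to $\theta_0$.
\end{example}

\begin{example}[Size of the remainders]\label{ex:rate}
Let $U=(-1,1)$ and $\varphi(s)^2F(s,\theta)=e^\theta-1-\varphi(s)$. Then $\theta(s)=\log(1+\varphi(s))$ and $\balpha(s)=\balpha$ for all $s$. For $p=1$, we have $\theta(s)-\theta_1(s,\infty)\sim-\varphi(s)^2/2$, although $\alpha_1(s)-\alpha_1=0$.
\end{example}

The next two concern Remark~\ref{rem:conv}. In both, $p=2$, $c=\varphi^2/2$, $B_1=0$, equation~\eqref{eq:scalar} holds and $\sum_k|\alpha_k|\varphi^k\in U$.

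\begin{example}[An expansion outside $U$]\label{ex:sym}
Let $0<\varphi<1/4$, $U=(-\varphi/4,1)$, $F(x)=x+x^2/\varphi$ and $(\alpha_1,\alpha_2)=(-1,0)$. Then $\theta=0$, $P=-\varphi$ and $B_2=2\varphi$. Inequality~\eqref{eq:det} would read $\varphi\le4\varphi^2$, which is false.
\end{example}

\begin{example}[A large rate]\label{ex:large}
Let $\varphi>6$, $U=(-2\varphi^2,2\varphi^2)$, $F(x)=-\varphi^2+x+x^2/(8\varphi^2)$ and $(\alpha_1,\alpha_2)=(0,1)$. Then $F(P)=\varphi^2/8$ and $1/2\le\dD F\le3/2$ on $U$, so $|\theta-P|\ge\varphi^2/12$. As $B_2=1/4$, the right-hand side of~\eqref{eq:det} is $\varphi/2$, which is smaller.
\end{example}

\section{Conclusion}

The expansion of Lejay and Mazzonetto follows from the identity~\eqref{eq:id}, Taylor's formula and monotonicity. The estimating function is expanded only at explicit points and never at the unknown root, which is why nothing has to be known about the root beforehand. The two scalings differ only by the exponents in $Q$ and need no separate treatment. The argument relies on the order of the real line. Like the theorem it proves, it is limited to a scalar parameter.

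\appendix

\section{Proofs of the complements}

\subsection{Proof of Theorem~\ref{th:det} on arbitrary coefficients}\label{app:det}

The inner sum in~\eqref{eq:scalar} is the expansion of $P^m$ without its terms of degree at least $\gamma_m$ in $\varphi$. It thus differs from $P^m$ by at most $a^m|\varphi|^{\gamma_m}$. For $m=1$ it equals $P$, since $\gamma_1=p+1$. Subtract~\eqref{eq:scalar} from the Taylor--Lagrange formula for $F(P)$ and use $|P|\le a|\varphi|$ to get
\begin{equation*}
|F(P)|\le\sum_{m=2}^p\frac{a^m}{m!}|\dD^mF(0)|\,|\varphi|^{\gamma_m}
+\frac{a^{p+1}}{(p+1)!}\sup_U|\dD^{p+1}F|\,|\varphi|^{p+1}.
\end{equation*}
For $2\le m\le p$,
\begin{equation*}
|\varphi|^{\beta_1+\gamma_m-(p+1)}|\dD^mF(0)|=|\varphi|^{\beta_1-\beta_\star}|\{F\}_m|,
\end{equation*}
which is at most $B_1$ if $\beta_m<\beta_\star$ and at most $B_2$ if $\beta_m=\beta_\star$. By the mean value theorem,
\begin{equation*}
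c\,|\theta-P|\le|\varphi|^{\beta_1}|F(P)|\le(B_1+B_2)\,|\varphi|^{p+1}\sum_{m=2}^{p+1}\frac{a^m}{m!}.
\end{equation*}
Since $\sum_{m\ge2}1/m!<1$, this gives~\eqref{eq:det}.

In the analytic case, the inner sum equals $P^m$. So \eqref{eq:scalar} says that the Taylor series of $F$ at $0$ converges at $P$, with sum $0$. By the identity theorem this series equals $F$ strictly between $0$ and $P$, and Abel's theorem gives $F(P)=0$. As $F$ is one-to-one on $U$, we conclude that $P=\theta$.\qed

\subsection{Proof of Proposition~\ref{prop:infinite} on infinite expansions}\label{app:infinite}

Take $f$, $r$ and $M=M_s\ge1$ as in the proof of Theorem~\ref{th:main}, and omit $s$. Let $\rho:=2|\delta_0|\varphi$. With probability tending to $1$, we have $M<\infty$, $\rho\le r$ and $M\rho\le1/2$. We work on this event.

All the derivatives of $f$ of order at least one are bounded by $M$. Hence $f(x)=x-Q(\varphi,x)$, where $Q$ is now a series, and $|\delta_m|\varphi^{2-\beta_m}\le M/m!$ for $m\ge2$. Let $S_n:=\sum_{k\le n}|\alpha_k|\varphi^k$, so that $S_0=0$. If $S_n\le\rho$, then \eqref{eq:rec} gives
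\begin{equation*}
S_{n+1}\le\frac\rho2+M\sum_{m\ge2}\frac{S_n^m}{m!}\le\frac\rho2+M\rho^2\le\rho.
\end{equation*}
So $P:=\sum_k\alpha_k\varphi^k$ converges absolutely and $|P|\le r$. The same bound allows us to multiply~\eqref{eq:rec} by $\varphi^k$ and to sum over $k$, which yields $P=Q(\varphi,P)$. Thus $f(P)=0$, that is, $P=\theta(s)-\theta_0$.

The hypotheses hold for every finite order, and the coefficients do not depend on the order. Items (i) and (iii) therefore follow from the finite case. So does (iv), because a positive radius of convergence gives $P_\infty(\varphi(s);\balpha)=\alpha_1\varphi(s)+\OP(\varphi(s)^2)$ for the limiting coefficients.\qed

\end{document}
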